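# A DERIVATIVE-FREE PROOF OF THE EFFICIENT INFLUENCE FUNCTIONS FOR SMOOTHED MAKAROV BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An experiment does not identify the share of units that a treatment harms, but the Makarov bounds restrict it. Recent work smooths these bounds and bases inference on the efficient influence functions of the smoothed versions. Those functions were derived by a formal chain-rule calculation that treats the covariates as discrete. In this paper, we give a short, rigorous proof of the same theorem. Jensen's inequality and double robustness place the change in a smoothed bound between two exact expressions, and both have the claimed first-order limit. The proof differentiates neither the smoothing map nor a conditional distribution, and it has no remainder term. It covers both bounds and arbitrary covariate and outcome distributions, and it does not require the propensity score to stay away from zero and one. The same ingredients also justify the associated confidence intervals.

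## 1 INTRODUCTION

A treatment that helps on average can still harm many of the people who receive it. Their share is determined by the distribution of the individual effect $Y(1)-Y(0)$. Since each unit reveals only one potential outcome, the data can do no more than bound this distribution (Makarov, 1982).

The bounds involve a supremum and a positive part, so they are not differentiable at ties. The paper *Assumption-lean inference on treatment effect distributions* (Anonymous; henceforth ALI) replaces these operations by log-sum-exp and softplus. Its main result, Theorem 4.2, gives the efficient influence functions (EIFs) of the smoothed bounds. Its estimators, confidence intervals and tuning rules all depend on this result.

The proof in ALI passes influence functions through an exponential, an integral, a power and a logarithm, once for each bound (its Eqs. (32)–(64)). It starts from the influence function of a conditional c.d.f. at a single covariate value, which divides by $\mathbb P(X=x,A=a)$. The resulting formulas are correct, but with continuous covariates the calculation is only formal.

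In this paper, we replace the calculation by an inequality. To compare two laws $P$ and $Q$, we form one pseudo-outcome from the *propensity score of $P$* and the *outcome distributions of $Q$*. By double robustness, it is exactly unbiased under both laws. The smoothing map lies above its tangents, so applying two tangents to this pseudo-outcome bounds the change in the estimand from both sides. The two sides meet as $Q\to P$.

**Our contributions are:** (i) a self-contained proof of Theorem 4.2 of ALI, given in full in Appendices A.1 and A.2; (ii) a proof of its confidence-interval corollary from the same tangent inequality; and (iii) an extension to all regular submodels under a moment condition on the propensity score. Parts (ii) and (iii) are not used in (i).

## 2 RELATED WORK

**Smoothed bounds.** The estimands and formulas studied here are due to ALI. Their closest precursor is Levis et al. (2025, Theorem 3), which gives the influence function of an averaged smooth function of finitely many conditional probabilities. Sun & Zhang (2026) smooth the Fréchet–Hoeffding bounds in a similar way. Whitehouse et al. (2025) let the smoothing vanish with the sample size.

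**Deriving influence functions.** We know of no proof of the theorem other than that of ALI. Table 1 lists the general methods that could be adapted to it, with the work that each requires.

Table 1: Ways to establish an efficient influence function.

| Method | What must be established |
|---|---|
| Formal calculus (ALI; Kennedy, 2022, Sec. 3.4) | A derivative for each layer, then a separate verification if $X$ is not discrete |
| Scores and chain rule (Luedtke, 2024; Sun & Zhang, 2026) | Derivatives of the conditional c.d.f.s and of the outer map |
| Von Mises expansion (Kennedy, 2022, Sec. 3.2) | An expansion whose remainder has zero derivative |
| Orthogonality (Chen et al., 2026) | Differentiable nuisance paths, and a differentiable and orthogonal estimating function |
| *This paper* | One Jensen inequality, two conditional means, and continuity |

**Envelope arguments and double robustness.** Our ingredients are classical. Squeezing the change in a maximum between the changes at two maximizers is the usual proof of the envelope theorem (Danskin, 1967; Milgrom & Segal, 2002). Envelope reasoning has been applied to optimal policy values (Luedtke & van der Laan, 2016) and to unsmoothed Makarov bounds (Melnychuk et al., 2024). Ji et al. (2023) estimate linear minorants of partial identification bounds to obtain valid inference. The pseudo-outcome is the augmented inverse-probability-weighted one of Robins et al. (1994), and Ying (2024) studies the geometry behind its double robustness. What we add is their combination into the exact inequality (7), and the proof that follows from it.

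## 3 PROBLEM SETUP

### 3.1 SETTING

**Data.** We observe $Z=(X,A,Y)\sim P$, with covariates $X\in\mathbb R^k$, a treatment $A\in\{0,1\}$ and an outcome $Y\in\mathbb R$. Let $\pi(x)=P(A=1\mid X=x)$ and $F_a(y\mid x)=P(Y\le y\mid X=x,A=a)$. The model consists of all laws with *overlap*, meaning $0<\pi(X)<1$ almost surely.

**Notation.** Fix $\delta\in\mathbb R$ and $t_1,t_2>0$. Integrals in $y$ run over a fixed set $\mathcal Y\subset\mathbb R$ of measure $0<|\mathcal Y|<\infty$. The measure $dy$ is Lebesgue measure, or counting measure for the discrete version in Appendix C of ALI. Put $y_a=y-(1-a)\delta$ and

$$
d(y)=F_1(y_1\mid X)-F_0(y_0\mid X),\qquad H=\frac{A}{\pi(X)}-\frac{1-A}{1-\pi(X)} .
$$

Thus $d$ is a function of $y$ that depends on $X$. Also, $|H|\ge1$ and $\mathbb E|H|=2$.

Quantities computed under another law $Q$ are written $F_a^Q$, $d_Q$ and $\mathbb E_Q$. Unmarked quantities, including $H$, always refer to $P$. We abbreviate $(Q-P)\varphi=\mathbb E_Q\varphi-\mathbb E_P\varphi$. The constant $C$ depends only on $t_1,t_2,|\mathcal Y|$ and, in Corollary 4.3, on $c$.

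**Target estimand.** For a bounded measurable function $f$ on $\mathcal Y$, define

$$
I_f=\int e^{t_1f(y)}dy,\qquad G(f)=\frac1{t_2}\log\bigl(1+I_f^{t_2/t_1}\bigr),\qquad w_f=\frac{e^{t_1f}}{I_f},\qquad \sigma_f=\frac{I_f^{t_2/t_1}}{1+I_f^{t_2/t_1}} . \tag{1}
$$

Here $w_f$ is a probability density and $0<\sigma_f<1$. The smoothed Makarov bounds are

$$
\theta^-(P)=\mathbb E\,G(d),\qquad \theta^+(P)=1-\mathbb E\,G(-d). \tag{2}
$$

In the notation of ALI, $\theta^\pm=\rho^\pm_{t_1,t_2}(\delta)$, $I_{\pm d}=I_{\pm t_1,\delta}(X)$, $w_{\pm d}=w_{\pm t_1,\delta}(\cdot\mid X)$ and $\sigma_{\pm d}=\sigma^\mp_{t_1,t_2,\delta}(X)$.

### 3.2 BACKGROUND ON EFFICIENT INFLUENCE FUNCTIONS

We use the standard definition for a nonparametric model (van der Vaart, 1998, Sec. 25.3; Kennedy, 2022, Sec. 3). A bounded function $s(Z)$ with mean zero is the score of the path $dP_\varepsilon=(1+\varepsilon s)\,dP$, which lies in the model for small $|\varepsilon|$. These scores are dense among the mean-zero functions in $L_2(P)$. The EIF of a functional $\theta$ is therefore the mean-zero function $\Psi\in L_2(P)$ such that

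$$
\lim_{\varepsilon\to0}\frac{\theta(P_\varepsilon)-\theta(P)}{\varepsilon}=\mathbb E[s\Psi]\qquad\text{for every such }s. \tag{3}
$$

Two integrable mean-zero solutions of (3) agree almost surely, because their difference is orthogonal to every bounded function. Appendix B treats general paths.

## 4 INFLUENCE FUNCTIONS FROM A TWO-SIDED INEQUALITY

We first record a tangent inequality for $G$ (Sec. 4.1). We then use it to obtain the EIFs (Sec. 4.2) and the confidence intervals (Sec. 4.3).

### 4.1 TANGENTS OF THE SMOOTHING MAP

For bounded $f$, define the affine map

$$
T_f(u)=G(f)+\sigma_f\int w_f(y)\,\{u(y)-f(y)\}\,dy. \tag{4}
$$

**Lemma 4.1** (Tangent inequality). *For all bounded measurable $f$ and $u$, we have $T_f(u)\le G(u)$, with equality when $u=f$.*

*Proof.* See Appendix A.1. $\square$

This is a form of the familiar convexity of log-sum-exp (Boyd & Vandenberghe, 2004). It treats both layers of smoothing at once.

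### 4.2 EFFICIENT INFLUENCE FUNCTIONS

**Theorem 4.2** (ALI, Theorem 4.2). *Let $P$ satisfy overlap. Put*

$$
\Phi_f=\int w_f(y)\bigl(\mathbf 1\{Y\le y_A\}-F_A(y_A\mid X)\bigr)dy
$$

*and*

$$
\Psi^-=\sigma_{d}\,H\,\Phi_{d}+G(d)-\theta^-,\qquad \Psi^+=\sigma_{-d}\,H\,\Phi_{-d}+1-G(-d)-\theta^+ . \tag{5}
$$

*Then $\Psi^\pm$ is integrable, has mean zero, and satisfies (3) for $\theta^\pm$. Hence $\Psi^\pm$ is the EIF of $\theta^\pm$ whenever it is square-integrable, and otherwise $\theta^\pm$ has no EIF.*

*Proof.* See Appendix A.2. $\square$

Writing out $H$ turns (5) into Eqs. (12)–(15) of ALI. Square-integrability is part of the definition of an EIF, and ALI assumes it in its Assumption A.1.

The proof rests on the pseudo-outcome

$$
D_Q(y)=d_Q(y)+H\bigl(\mathbf 1\{Y\le y_A\}-F^Q_A(y_A\mid X)\bigr). \tag{6}
$$

Comparing (4) and (5) shows that $\Psi^-+\theta^-=T_d(D_P)$: the uncentered EIF is the tangent evaluated at the pseudo-outcome. For $Q=P_\varepsilon$, we prove that

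$$
(Q-P)\,T_{d_P}(D_Q)\;\le\;\theta^-(Q)-\theta^-(P)\;\le\;(Q-P)\,T_{d_Q}(D_Q). \tag{7}
$$

The operator $Q-P$ already contributes the factor $\varepsilon$. We therefore need to know only that $F_a^Q$ converges to $F_a$, and not how fast. The propensity score of $Q$ never appears.

**Randomized experiments.** If $\pi$ is known, the tangent space shrinks to the scores with $\mathbb E[s\mid X,A]=\mathbb E[s\mid X]$. By (5), $\mathbb E[\Psi^\pm\mid X,A]$ depends only on $X$. So $\Psi^\pm$ lies in this smaller space and remains the EIF.

### 4.3 CONFIDENCE INTERVALS

Let $\hat\varphi^\pm$ be $\Psi^\pm+\theta^\pm$ evaluated at estimates $(\hat F_0,\hat F_1,\hat\pi)$, where $\hat F_a$ takes values in $[0,1]$. Let $\hat\theta^\pm$ and $\hat V^\pm$ be the sample mean and variance of $\hat\varphi^\pm$ over $n$ i.i.d. observations. The $\hat\theta^\pm$ are the debiased estimators of ALI. Put

$$
b=\frac{\log2}{t_2}+\frac{(\log|\mathcal Y|)_+}{t_1},\qquad \|\hat F_a-F_a\|_2^2=\mathbb E\int(\hat F_a-F_a)^2(y_a\mid X)\,dy .
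$$

The following statement spells out the standard regularity conditions to which ALI appeals.

**Corollary 4.3** (ALI, Corollary 4.3). *Assume that:*

1. *$Y=Y(A)$ and $A\perp(Y(0),Y(1))\mid X$;*
2. *$c\le\pi,\hat\pi\le1-c$ for some $c>0$, and $V^\pm=\operatorname{Var}\Psi^\pm>0$;*
3. *the nuisances are fitted on an independent sample, or cross-fitted over a fixed number of equal folds;*
4. *$\|\hat\pi-\pi\|_2$ and both $\|\hat F_a-F_a\|_2$ are $o_P(n^{-1/4})$.*

*Then $\sqrt n(\hat\theta^\pm-\theta^\pm)\Rightarrow N(0,V^\pm)$. Moreover, the interval with endpoints*

$$
\hat\theta^\pm\pm z_{1-\alpha/2}\sqrt{\hat V^\pm/n}\pm b
$$

*covers $\rho(\delta)=\mathbb P(Y(1)-Y(0)\le\delta)$ with probability at least $1-\alpha-o(1)$.*

*Proof.* See Appendix A.3. $\square$

## 5 DISCUSSION

The EIFs of the smoothed Makarov bounds follow from an exact comparison of two laws and one application of dominated convergence. The form of the smoothing enters only through Lemma 4.1 and the boundedness and continuity of the tangents.

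**Limitations and future work.** The argument uses convexity, so it does not apply as written to nonconvex smoothers. As in the theory of ALI, the parameters $t_1,t_2$ are fixed. We make no claim about parameters that grow with $n$ or are selected from the data.

## REFERENCES

Anonymous. Assumption-lean inference on treatment effect distributions. Manuscript. Cited as ALI.

S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

Y. Chen, E. H. Kennedy, and S. Balakrishnan. On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817, 2026.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, 2018.

J. M. Danskin. *The Theory of Max-Min*. Springer, 1967.

W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

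E. H. Kennedy. Semiparametric doubly robust targeted double machine learning: A review. arXiv:2203.06469, 2022.

A. W. Levis, M. Bonvini, Z. Zeng, L. Keele, and E. H. Kennedy. Covariate-assisted bounds on causal effects with instrumental variables. *Journal of the Royal Statistical Society, Series B*, 2025. arXiv:2301.12106.

A. Luedtke. Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675, 2024.

A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44, 2016.

G. D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 26, 1982.

V. Melnychuk, S. Feuerriegel, and M. van der Schaar. Quantifying aleatoric uncertainty of the treatment effect: A novel orthogonal learner. arXiv:2411.03387, 2024.

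P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70, 2002.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 1994.

J. Sun and K. Zhang. Nonparametric identification and inference for counterfactual distributions with confounding. arXiv:2602.15916, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

J. Whitehouse, Q. Chen, M. Austern, and V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, 2025.

A. Ying. Deepening the understanding of double robustness geometrically. arXiv:2404.13960, 2024.

## A PROOFS

### A.1 PROOF OF LEMMA 4.1

*Proof.* Let $m=\int w_f(u-f)\,dy$. Jensen's inequality gives $I_u/I_f=\int w_f\,e^{t_1(u-f)}dy\ge e^{t_1m}$. Using it once more,

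$$
e^{t_2\{G(u)-G(f)\}}=1-\sigma_f+\sigma_f\,(I_u/I_f)^{t_2/t_1}\ge1-\sigma_f+\sigma_f\,e^{t_2m}\ge e^{t_2\sigma_fm}.
$$

Taking logarithms proves the inequality. Equality at $u=f$ is immediate from (4). $\square$

### A.2 PROOF OF THEOREM 4.2

*Proof.* Let $Q=P_\varepsilon$ with $|\varepsilon s|\le1/2$, and let $f$ be either $d_P$ or $d_Q$. Since $|f|\le1$ and $|D_Q|\le1+|H|$, we have $|T_f(D_Q)|\le C|H|$. This bound is integrable under both laws.

**Step 1: One pseudo-outcome is unbiased under both laws.** Under $Q$, the residual in (6) has mean zero given $(X,A)$. Under $P$, the weight $H$ is the true inverse-probability weight, so the weighted residual has mean $d_P(y)-d_Q(y)$ given $X$. Hence

$$
\mathbb E_Q[D_Q(y)\mid X]=d_Q(y),\qquad \mathbb E_P[D_Q(y)\mid X]=d_P(y).
$$

**Step 2: The two-sided inequality.** The map $T_f$ is affine, with coefficients that depend only on $X$. Fubini's theorem, Step 1 and Lemma 4.1 give

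$$
\mathbb E_Q\,T_f(D_Q)=\mathbb E_Q\,T_f(d_Q)\le\theta^-(Q),\qquad \mathbb E_P\,T_f(D_Q)=\mathbb E_P\,T_f(d_P)\le\theta^-(P).
$$

The first inequality is an equality for $f=d_Q$, and the second is an equality for $f=d_P$. Subtracting in each case gives (7). The case $Q=P$ also shows that $\Psi^-=T_d(D_P)-\theta^-$ has mean zero.

**Step 3: The limit.** Since $(Q-P)\varphi=\varepsilon\,\mathbb E[s\varphi]$, inequality (7) says that, for either sign of $\varepsilon$,

$$
\frac{\theta^-(Q)-\theta^-(P)}{\varepsilon}\quad\text{lies between}\quad\mathbb E\bigl[s\,T_{d_P}(D_Q)\bigr]\quad\text{and}\quad\mathbb E\bigl[s\,T_{d_Q}(D_Q)\bigr].
$$

Given $(X,A)$, the density of $Q$ with respect to $P$ is $(1+\varepsilon s)/\mathbb E[1+\varepsilon s\mid X,A]$, which tends to $1$ uniformly. So $F_a^Q\to F_a$ uniformly. By (1) and (4), $T_f(u)$ is continuous in $(f,u)$ for the supremum norm. Both integrands therefore converge to $s\,T_d(D_P)$. By dominated convergence, both expectations converge to $\mathbb E[s\,T_d(D_P)]=\mathbb E[s\Psi^-]$, which is (3).

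For the upper bound, negate every $d$ and $D$ above. This replaces $\theta^-$ by $1-\theta^+$, and $T_d(D_P)$ by $T_{-d}(-D_P)=1-\theta^+-\Psi^+$. The last sentence of the theorem follows from the uniqueness noted after (3). $\square$

### A.3 PROOF OF COROLLARY 4.3

*Proof.* Write $g_f=\sigma_fw_f$. For $|f|\le1$, the number $I_f$ stays in a compact subset of $(0,\infty)$. So (1) gives, for $|f|,|u|\le1$,

$$
g_f\le C,\qquad |G(f)-G(u)|\le C\!\int\!|f-u|,\qquad |g_f(y)-g_u(y)|\le C\Bigl(|f(y)-u(y)|+\int\!|f-u|\Bigr). \tag{8}
$$

We treat $\theta^-$; the upper bound again follows by negation. Condition on the training sample. Write $\hat\varphi=T_{\hat d}(\hat D)$ and $\varphi=T_d(D_P)$, where $\hat D$ is (6) with all nuisances estimated.

**Step 1: Bias.** We have $\mathbb E[\hat D\mid X]=d+e$, where

$$
e(y)=\Bigl(\frac{\pi}{\hat\pi}-1\Bigr)(F_1-\hat F_1)(y_1\mid X)-\Bigl(\frac{1-\pi}{1-\hat\pi}-1\Bigr)(F_0-\hat F_0)(y_0\mid X).
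$$

Thus $\mathbb E[\hat\varphi\mid X]=T_{\hat d}(d)+\int g_{\hat d}\,e$. Applying Lemma 4.1 at $\hat d$ and at $d$, and then (8), gives

$$
0\le G(d)-T_{\hat d}(d)\le\int(g_d-g_{\hat d})(d-\hat d)\le C\int(d-\hat d)^2 .
$$

By Cauchy–Schwarz and the assumed rates, $\mathbb E\hat\varphi-\theta^-=o_P(n^{-1/2})$.

**Step 2: Normality.** This is the usual sample-splitting argument (Chernozhukov et al., 2018). By (8), $\mathbb E(\hat\varphi-\varphi)^2=o_P(1)$. Chebyshev's inequality and Step 1 then give

$$
\hat\theta^--\theta^-=\frac1n\sum_{i=1}^n\Psi^-(Z_i)+o_P(n^{-1/2}).
$$

By Markov's inequality, the sample mean of $(\hat\varphi-\varphi)^2$ is $o_P(1)$, so $\hat V^-\to V^-$ in probability. With cross-fitting, these statements hold fold by fold. The central limit theorem gives the normal limit.

**Step 3: Coverage.** If $f\le M$ and $M\ge0$, then

$$
1+I_f^{t_2/t_1}\le2\max(1,|\mathcal Y|)^{t_2/t_1}e^{t_2M},
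$$

so $G(f)\le M+b$. Let $\rho_X=\mathbb P(Y(1)-Y(0)\le\delta\mid X)$. For every $y$,

$$
-\mathbf 1\{Y(1)-Y(0)>\delta\}\le\mathbf 1\{Y(1)\le y\}-\mathbf 1\{Y(0)\le y-\delta\}\le\mathbf 1\{Y(1)-Y(0)\le\delta\}.
$$

Conditioning on $X$ and using condition 1 gives $d\le\rho_X$ and $-d\le1-\rho_X$. Hence $\theta^--b\le\rho(\delta)\le\theta^++b$. By Step 2 and Slutsky's lemma, each endpoint of the interval fails with probability at most $\alpha/2+o(1)$. $\square$

## B EXTENSION TO ALL REGULAR SUBMODELS

Some authors require (3) along every path in the model that is differentiable in quadratic mean. For such a path, the densities $p_\varepsilon$ with respect to a dominating measure $\nu$ satisfy

$$
r_\varepsilon:=\frac{\sqrt{p_\varepsilon}-\sqrt p}{\varepsilon}\to\frac{s\sqrt p}{2}\quad\text{in }L_2(\nu),
$$

for a mean-zero score $s\in L_2(P)$. Inequality (7) gives this version as well.

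**Proposition B.1.** *Suppose that $\mathbb EH^2=\mathbb E[1/\{\pi(X)(1-\pi(X))\}]<\infty$. Then $\Psi^\pm\in L_2(P)$, and (3) holds for $\theta^\pm$ and $\Psi^\pm$ along every such path.*

*Proof.* The first claim follows from $|\Psi^\pm|\le C|H|$. By negation, it suffices to treat $\theta^-$. Choose versions such that $0<\pi<1$ and all conditional c.d.f.s are defined at every $x$. Let $Q=P_\varepsilon$ with $|\varepsilon|\le1$.

In (6), replace $H$ by $H\,\mathbf 1\{|\varepsilon H|\le1\}$. The $Q$-mean of $T_f(D_Q)$ is still $\mathbb E_QT_f(d_Q)$. Its $P$-mean changes by at most

$$
\mathbb E\bigl[|H|\,\mathbf 1\{|\varepsilon H|>1\}\bigr]\le|\varepsilon|\,\mathbb E\bigl[H^2\,\mathbf 1\{|\varepsilon H|>1\}\bigr]=o(\varepsilon).
$$

So (7) holds up to $o(\varepsilon)$. Each of its two integrands, denoted $\varphi_\varepsilon$, satisfies $|\varphi_\varepsilon|\le C\min(|H|,1/|\varepsilon|)$.

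Next, fix $v\in\mathbb R$ and let $S$ be the sign of $(F_A-F_A^Q)(v\mid X)$. Then

$$
\mathbb E\bigl|(F_A-F^Q_A)(v\mid X)\bigr|=(P-Q)\bigl[S\,(\mathbf 1\{Y\le v\}-F^Q_A(v\mid X))\bigr]\le\int|p-p_\varepsilon|\,d\nu\to0 .
$$

By overlap, $\int|F_a^Q-F_a|(y_a\mid X)\,dy\to0$ in $P$-probability for both values of $a$. By (8), $\varphi_\varepsilon\to\varphi=T_d(D_P)$ in $P$-probability. The convergence also holds in $L_2(P)$, because $C|H|$ dominates. Finally,

$$
\frac{(Q-P)\varphi_\varepsilon}{\varepsilon}=2\int\varphi_\varepsilon\sqrt p\;r_\varepsilon\,d\nu+\int\varepsilon\varphi_\varepsilon\,r_\varepsilon^2\,d\nu .
$$

The first term tends to $\mathbb E[s\varphi]=\mathbb E[s\Psi^-]$. The second tends to zero, because $r_\varepsilon^2$ converges in $L_1(\nu)$ while $\varepsilon\varphi_\varepsilon$ is uniformly bounded and tends to zero pointwise. $\square$

**Some condition is needed.** Under overlap and $\Psi^-\in L_2(P)$ alone, this stronger version is false. Take $\delta=0$, $\mathcal Y=[0,1]$, $X\sim\mathrm{Unif}(0,1)$ and $\pi(x)=x^2/2$. In both arms, let $Y\mid X=x\sim\mathrm{Unif}[1-x,1]$. Then $d=0$, $|\Phi_d|\le X/2$ and $\mathbb E[H^2\mid X]\le4/X^2$, so $\Psi^-\in L_2(P)$.

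Define $P_\varepsilon$ by redrawing $Y$ from $\mathrm{Unif}[0,1]$ on the event $\{A=1,\ X<|\varepsilon|\}$. This event has probability $|\varepsilon|^3/6=o(\varepsilon^2)$, so the path is differentiable in quadratic mean with score zero. However, Lemma 4.1 at $f=0$ gives

$$
\theta^-(P_\varepsilon)-\theta^-(P)\ge\int_0^{|\varepsilon|}\frac{1-x}{4}\,dx\ge\frac{|\varepsilon|}{8},
$$

which contradicts (3). Under overlap alone, the theorem must therefore be read relative to a family of paths, as in Sec. 3.2.
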